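\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Truth Seeking under Uniform Noise Has a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much random information can a society absorb without losing the truth? We study this question in the Hegselmann--Krause truth seeking model on $[0,1]$, with confidence threshold $\epsilon$, independent uniform noise of strength $\delta$, and $m$ truth seekers among $n$ agents, $1\le m<n$. Su and Yu bounded the limiting error for weak noise. We compute the almost sure upper limit of the error for all parameters, and find an explicit critical strength above which the largest possible error occurs infinitely often. Two further results hold when the truth is more than $\delta$ from both ends of the interval. Up to the critical strength, the expected settling time is at most $e^{C\sqrt n}/\delta^2$ with $C=C(\epsilon)$, where the earlier argument gives $e^{O(n/\delta)}$. Beyond that strength, large errors can still be rare: if $m/\sqrt n\to\infty$ and the other parameters are fixed with $\delta<\epsilon/2$, then at each late time the error is $\delta+o(1)$ with high probability. For $m\le n/2$, the value $\epsilon/2$ cannot be increased.
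\end{abstract}

\section{Introduction}\label{Secintro}

Opinion dynamics asks how simple rules of individual behavior produce agreement or division in a society. In the bounded confidence model of Hegselmann and Krause (HK) \cite{HK02}, an agent averages only the opinions close to its own, and the group often breaks into clusters. Truth seeking was added to the model in \cite{HK06} by letting some agents be attracted to a true value. These truth seekers converge to the truth, as Kurz and Rambau proved \cite{KR11} (see Chazelle \cite{Ch11} for rates), but the other agents can be left behind.

Noise changes this picture. Su, Chen and Hong \cite{SCH17} showed that it synchronizes the HK model when its strength is at most half the confidence threshold. Su and Yu \cite{SY17} interpreted noise as a free flow of information and proved that, if it is weak enough, one truth seeker brings the whole group near the truth. Their theorem is restated with the same constants in the later study \cite{SGCC17} of prejudiced and stubborn agents. For models without truth seekers, critical strengths have since been found with heterogeneous confidence thresholds \cite{CSDH19}, and in a bounded space the synchronization time is known to have a geometric tail and a finite mean \cite{CSDH19,SJYC25}. These time estimates, like the one implicit in \cite{SY17}, come from waiting until all agents receive favorable noise at once, so they are exponential in the size of the group.

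To our knowledge, \cite{SY17} remains the best result for the noisy truth seeking model. It leaves open whether its noise range and its precision are optimal, how long the approach really takes, and what stronger noise does.

In this paper we address these questions. Theorem \ref{thm1} gives the exact upper limit of the error for all parameters. It shows that the precision of \cite{SY17} is attained whenever it is nontrivial, and that it holds up to a larger, critical noise strength. For a truth that is not within $\delta$ of the boundary, Theorem \ref{thm2} bounds the settling time from both sides, and Theorem \ref{thm3} bounds the error at a given time for noise up to half the confidence threshold. The main new tool is that the largest local average is a supermartingale while it exceeds the truth, however the neighbor sets change.

Section \ref{Secmodel} fixes the model. Section \ref{Secresult} states and proves the results, Section \ref{Secex} evaluates them in two examples, and Section \ref{Secconc} concludes.

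\section{Preliminary and Formulation}\label{Secmodel}

\subsection{Truth Seeking Model}
Agent $i\in\mathcal V=\{1,\dots,n\}$ holds the opinion $x_i(t)\in[0,1]$. The truth is $A\in[0,1]$, and we work with the errors $y_i(t)=x_i(t)-A$. For a confidence threshold $\epsilon\in(0,1]$, the neighbor set and the local average of $i$ are
\[
\mathcal N_i(t)=\{j:|y_j(t)-y_i(t)|\le\epsilon\},\qquad
\tilde y_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}y_j(t).
\]
The set $\mathcal S$ of truth seekers has size $m$, with $1\le m<n$, and the attraction strength is $\alpha\in(0,1]$. Without noise, agent $i$ would move to
\[
z_i(t)=(1-\alpha I_{\{i\in\mathcal S\}})\,\tilde y_i(t).
\]

\subsection{Free Information Flow}
Let the noises $\xi_i(t)$ be independent and uniform on $[-\delta,\delta]$, $\delta>0$, and let $\Pi$ be the projection onto $[-A,1-A]$. The model of \cite{SY17} is
\begin{equation}\label{model}
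y_i(t+1)=\Pi\big(z_i(t)+\xi_i(t+1)\big),\qquad i\in\mathcal V,\ t\ge0 .
\end{equation}
The map $\Pi$ is nondecreasing and $1$-Lipschitz, and $\Pi(0)=0$.

\subsection{Approach Truth}
Put $a=\min\{A,1-A\}$ and $D=1-a$. The error of the group is $d(t)=\max_i|y_i(t)|$, and its largest possible value is $D$.

\begin{defn}
As in \cite{SY17}, the system approaches the truth with $\phi$-precision if $\limsup_{t\to\infty}d(t)\le\phi$ almost surely (a.s.). We call a state synchronized if its diameter $\max_{i,j}|y_i-y_j|$ is at most $\epsilon$.
\end{defn}

In a synchronized state every local average equals the mean $\mu(t)=\frac1n\sum_iy_i(t)$.

\section{Main Results}\label{Secresult}

Let
\[
\beta=\frac{m\alpha}n,\qquad \rho=\frac\delta\beta,\qquad \bar\delta=\rho+\delta,\qquad
\delta_c=\max\Big\{\frac{m\epsilon}{n+2m},\ \frac{m\alpha(\epsilon-a)}{n+m\alpha}\Big\}.
\]

\begin{thm}\label{thm1}
For every initial state of \eqref{model}, the following hold a.s.
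\begin{itemize}
\item[(i)] If $\delta\le\delta_c$, then $\limsup_{t\to\infty}d(t)=\min\{\bar\delta,D\}$.
\item[(ii)] If $\delta>\delta_c$, then $d(t)=D$ for infinitely many $t$.
\end{itemize}
\end{thm}

\begin{rem}
For $\alpha<1$, Theorem 1 of \cite{SY17} gives $\bar\delta$-precision when
\[
\delta\le\underline\delta=\min\Big\{\frac{m\epsilon}{(2/\alpha-1)n+2m},\ \frac{m\epsilon}{n+2m}\Big\}.
\]
The first term is strictly the smaller, so $\underline\delta<\delta_c$. If $a\ge\epsilon/3$, then $\delta_c=m\epsilon/(n+2m)$, which does not depend on $\alpha$. The limiting error jumps at $\delta_c$ whenever $\bar\delta<D$ there. The case $m=n$ has no such transition, since then $d(t+1)\le(1-\alpha)d(t)+\delta$ for every $\delta$.
\end{rem}

The next two theorems concern the range
\begin{equation}\label{range}
\delta\le a,\qquad h:=\epsilon/2-\delta>0 .
\end{equation}
Note that $\delta\le\min\{a,\delta_c\}$ implies $\delta<\epsilon/3$, and hence \eqref{range} with $h>\epsilon/6$ (see \eqref{gdef} below). The bounds are better under the additional condition
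\begin{equation}\label{strong}
\alpha>\frac12,\qquad \delta\le b:=\frac{(2\alpha-1)\epsilon}6,\qquad \frac{mb^2}{\delta^2}\ge\log\frac{26n}{\delta^2}.
\end{equation}
Define
\[
H=\begin{cases}\lceil 60n/\delta^2\rceil&\text{if \eqref{strong} holds},\\ \lceil e^{C\sqrt n}/\delta^2\rceil&\text{otherwise.}\end{cases}
\]
The constant $C$ comes from Lemma \ref{hit} and depends only on a positive lower bound for $h$. We take it so large that $H\ge60n/\delta^2$ in both cases.

\begin{thm}\label{thm2}
Let $\delta\le\min\{a,\delta_c\}$, and let $T=\inf\{t: d(s)\le\bar\delta\text{ for all }s\ge t\}$ be the settling time. Then $\E T\le2H$ for every initial state. If $\Lambda:=D-\epsilon-2\bar\delta>0$, then some initial state has
\[
\E T\ge\frac{3\Lambda^2(n-m)}{4\delta^2}.
\]
\end{thm}

\begin{rem}
The proof in \cite{SY17} yields $\E T\le e^{O(n/\delta)}$. By Theorem \ref{thm2}, if $0<A<1$ and $\epsilon<D$, the worst-case value of $\E T$ has order exactly $\delta^{-2}$ as $\delta\to0$ with the other parameters fixed. Under \eqref{strong}, with $m\le n/2$ and $\Lambda$ bounded away from zero, it has order exactly $n/\delta^2$.
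\end{rem}

\begin{thm}\label{thm3}
Assume \eqref{range}. For every initial state, every $\eta\in(0,1]$, and all integers $k\ge1$ and $t>3kH$,
\begin{equation}\label{tail}
\PP\{d(t)>\delta+\eta\}\le2\exp\Big(-\frac{m\alpha\eta^2}{8\delta^2}\Big)+2^{-k}+6kH\exp\Big(-\frac{mh^2}{2\alpha\delta^2}\Big).
\end{equation}
\end{thm}

Theorem \ref{thm3} does not require $\delta\le\delta_c$. To describe what it gives in large groups, write $\pi_n(\eta)=\limsup_{t\to\infty}\PP\{d(t)>\delta+\eta\}$, with arbitrary initial states.

\begin{cor}\label{cor1}
Fix $\epsilon,\alpha,A$ and $\delta<a$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $\delta<\epsilon/2$ and $m/\sqrt n\to\infty$, then for each $\eta>0$ there is $c>0$ such that $\pi_n(\eta)\le e^{-cm}$ for all large $n$.
\item[(ii)] If $\delta>\epsilon/2$ and $m\le n/2$, then $\liminf_n\pi_n(\eta)\ge1/2$ for some $\eta>0$.
\end{itemize}
\end{cor}

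\begin{cor}\label{cor2}
Fix $\epsilon,\alpha$ and $0<A<1$, let $m=1$, and let $n\to\infty$. Suppose that $\delta=o(n^{-1/4})$, or that $\alpha>1/2$ and $\delta=o((\log n)^{-1/2})$. Then $\pi_n(R\delta)\le2e^{-\alpha R^2/8}+o(1)$ for each fixed $R>0$.
\end{cor}

\begin{rem}
With one truth seeker, \cite{SY17} requires $\delta=O(1/n)$ and gives an almost sure precision of order $n\delta$. Corollary \ref{cor2} shows that the typical error has order $\delta$, even under much stronger noise. No smaller typical error is possible: if $0<\eta<\delta\le a$ and $t\ge1$, the last noise step alone gives $\PP\{d(t)\le\delta-\eta\}\le(1-\eta/\delta)^n$.
\end{rem}

We begin the proofs with two lemmas for Theorem \ref{thm1}. When one step is considered, we condition on the current state, drop $t$, mark the next state by a prime, and write $w_i=z_i+\xi_i$. Define the increasing function
\begin{equation}\label{gdef}
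g(r)=\min\{\alpha r+2\delta,\ r+\delta+a\},\qquad r\ge0 .
\end{equation}
Then $\delta\le\delta_c$ if and only if $g(\rho)\le\epsilon$. If $\delta\le a$, the first term is the minimum, and $g(\rho)=(n/m+2)\delta>3\delta$.

\begin{lem}\label{inv}
Suppose that the state is synchronized. Then the next diameter is at most $g(|\mu|)$. For $r\ge\rho$, each of the inequalities $\mu\le r$ and $\mu\ge-r$ passes to $\mu'$. In particular, if $r\ge\rho$ and $g(r)\le\epsilon$, the set of synchronized states with $|\mu|\le r$ is never left.
\end{lem}

\begin{proof}
Each $z_i$ equals $\mu$ or $(1-\alpha)\mu$, so the next diameter is at most $\alpha|\mu|+2\delta$. If $A=a$, all $y_i'$ lie in $[-a,|\mu|+\delta]$, and the case $1-A=a$ is symmetric. This proves the first claim. If $\mu\le r$, then $y_i'\le(1-\alpha I_{\{i\in\mathcal S\}})r+\delta$, because the right side is a positive upper bound for $w_i$. Hence $\mu'\le(1-\beta)r+\delta\le r$. The lower bound is symmetric.
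\end{proof}

The next lemma is a version of the steering argument of \cite{SCH17,SY17}. Steering is also used to establish phase transitions in \cite{CSDH19}.

\begin{lem}\label{steer}
Let $0<\theta\le\delta/2$ and $N=\lceil2/\delta\rceil$. From every initial state, $\PP\{d(N)\le\theta\}\ge(\theta/2\delta)^{nN}$.
\end{lem}

\begin{proof}
With probability at least $(\theta/2\delta)^n$, every $\xi_i$ is within $\theta$ of the point of $[-\delta,\delta]$ nearest to $-z_i$. Since $|z_i|\le d$, we then have $d'\le(d-\delta)^++\theta\le\max\{d-\delta/2,\theta\}$. Repeat this $N$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By symmetry let $A=a$, so the errors lie in $[-a,D]$. We use the following consequence of the Markov property. If a set can be reached from every state within a fixed number of steps, with probability bounded away from zero, then it is a.s.\ visited infinitely often.

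Let $0<\theta\le\min\{\delta/3,\epsilon/2\}$. By Lemma \ref{steer}, the set $\{d\le\theta\}$ has this property, and its states are synchronized. Call a step a \emph{push} if all $\xi_i\ge\delta-\theta$. A push has probability $(\theta/2\delta)^n$. A push from a synchronized state either brings an agent to $D$ or gives
\begin{equation}\label{push}
\mu'\ge(1-\beta)\mu+\delta-\theta .
\end{equation}
The diameter after it is at most $\alpha|\mu|+\theta$.

(i) Once $d\le\theta$, Lemma \ref{inv} keeps the system synchronized with $|\mu|\le\rho$. Thus $d(t)\le\bar\delta$ from then on. Conversely, by \eqref{push}, a bounded number of pushes either brings an agent to $D$ or gives $\mu\ge\rho-2\theta/\beta$. In the latter case one more push puts a non-seeker at or above $\min\{D,\bar\delta-3\theta/\beta\}$. So $d$ reaches this level infinitely often. Let $\theta\to0$ along a sequence.

(ii) Now $g(\rho)>\epsilon$. Choose $r\in(0,\rho)$ close to $\rho$, and then $\theta$ small, so that
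\[
g(r)>\epsilon+2\theta,\qquad \gamma:=\delta-\theta-\beta r>0 .
\]
Starting from $d\le\theta$, we prescribe a bounded number of steps, each of probability $(\theta/2\delta)^n$, that bring an agent to $D$. We stop as soon as this happens.

One push gives a synchronized state with $\mu>0$. Keep pushing as long as $g(\mu)\le\epsilon+2\theta$. Under this condition $\mu<r$, so each push raises $\mu$ by at least $\gamma$. It also preserves synchronization, since
\[
\alpha\mu+\theta\le g(\mu)-\delta+\theta\le\epsilon .
\]
After at most $\lceil1/\gamma\rceil$ further pushes, the state is synchronized with $\mu>0$ and $g(\mu)>\epsilon+2\theta$.

Fix this value of $\mu$. From now on require $\xi_i\le-\delta+\theta$ for seekers and $\xi_i\ge\delta-\theta$ for non-seekers. After one step the non-seekers are at or above $\mu+\delta-\theta$, and the seekers are at or below
\[
y_*=\max\{(1-\alpha)\mu-\delta+\theta,\ -a\}.
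\]
The gap is at least $g(\mu)-2\theta>\epsilon$, so the two classes do not interact. Since $y_*\ge-\delta+\theta$, we have $(1-\alpha)y_*-\delta+\theta\le y_*$. By induction, the seekers stay at or below $y_*$, while the lowest non-seeker rises by at least $\delta-\theta$ per step. Hence $D$ is reached within $\lceil1/(\delta-\theta)\rceil$ steps.
\end{proof}

Theorems \ref{thm2} and \ref{thm3} need a much faster return to the truth than Lemma \ref{steer} provides. The next three lemmas assume \eqref{range}. Put
\[
U=\max_i\tilde y_i,\qquad V=-\min_i\tilde y_i,\qquad M=\max\{U,V\}=\max_i|\tilde y_i| .
\]
Following the extreme agent is a standard device for the noise-free model \cite{BBCN13}, and part (a) below uses the monotonicity of averages as in \cite{BHT09}. The point of part (b) is that selecting agents by their noisy positions creates no outward bias.

\begin{lem}\label{dom}
Let $u\ge U^+$ and $u+\delta-\epsilon\le\ell\le u-\delta$. Put $B=\{j:w_j\ge\ell\}$ and $K=\max\{|B|,1\}$.
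\begin{itemize}
\item[(a)] If $B\ne\emptyset$, then $U'\le|B|^{-1}\sum_{j\in B}y_j'$.
\item[(b)] Given $B$, there are independent variables $\omega_j$, $j\in B$, uniform on $[-\delta,\delta]$, such that $y_j'\le u+\omega_j$, and $\omega_j=\xi_j$ whenever $z_j-\delta\ge\ell$. Consequently $U'\le u+\zeta$, where, given $B$, $\zeta$ is the mean of $K$ independent uniform variables on $[-\delta,\delta]$.
\item[(c)] If also $v\ge V^+$ and $u+v>2\delta$, then $U'\le u+\zeta_1$ and $V'\le v+\zeta_2$. Here $\zeta_1,\zeta_2$ are such means, and they are independent given their two index sets.
\end{itemize}
\end{lem}

\begin{proof}
(a) All $z_i\le u$, so all $w_i\le u+\delta$. Fix $i$ and let $G=\{j:y_j'\ge y_i'-\epsilon\}$. For $j\in B$ we have $w_j\ge w_i-\epsilon$, and so $j\in G$. The set $G$ arises from $\mathcal N_i'$ by adding higher opinions. It arises from $B$ by adding opinions no higher than any in $B$. Thus $\tilde y_i'$ is at most the mean over $G$, which is at most the mean over $B$.

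(b) Conditioning on $B$ restricts each $w_j$ separately, so the $w_j$ remain independent. For $j\in B$, $w_j$ is then uniform on $[\max\{\ell,z_j-\delta\},z_j+\delta]$. The endpoints of this interval are at most $u-\delta$ and $u+\delta$, respectively. Let $\omega_j$ be the image of $w_j$ under the increasing affine map of the interval onto $[-\delta,\delta]$. Then $w_j\le u+\omega_j$. Since $u+\omega_j\ge-\delta\ge-A$, the same bound holds for $y_j'$. Let $\zeta$ be the mean of the $\omega_j$ and apply (a). If $B=\emptyset$, then $U'\le u-\delta$, and an auxiliary independent uniform variable serves as $\zeta$.

(c) Apply (b) to $\{j:w_j\ge u-\delta\}$, and its mirror image to $\{j:w_j\le\delta-v\}$. These sets are disjoint. Conditioning on both still restricts each $w_j$ separately, and gives their members the same laws as in (b).
\end{proof}

Given $K$, the variable $\zeta$ is symmetric, $|\zeta|\le\delta$, and
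\begin{equation}\label{zeta}
\E\zeta^2=\frac{\delta^2}{3K},\qquad \E e^{s\zeta}\le e^{s^2\delta^2/(2K)},\qquad
\PP\Big\{\zeta\le-\frac{\delta}{3\sqrt n}\Big\}\ge\frac2{27}.
\end{equation}
The second bound is Hoeffding's lemma. The third is the Paley--Zygmund inequality for $\zeta^2$, using $\E\zeta^4\le3(\E\zeta^2)^2$ and $K\le n$.

\begin{lem}\label{oneside}
From every state, the expected time until $U\le0$ is at most $L:=12n/\delta^2$. The same holds for $V$.
\end{lem}

\begin{proof}
The function $f(x)=x(3-x)$ increases on $[-1/2,3/2]$, and $\delta<1/2$. Let $X=f(\max\{U,-\delta\})\in[-7/4,2]$. While $U>0$, Lemma \ref{dom}(b) gives
\[
\E X'\le\E f(U+\zeta)\le X-\delta^2/(3n).
\]
Optional stopping proves the claim for $U$, and $V$ is symmetric.
\end{proof}

It remains to make $U$ and $V$ small at the same time. The difficulty is that a small cluster can diffuse away on one side while a large cluster slowly approaches on the other.

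\begin{lem}\label{hit}
Let $\tau=\inf\{t:M(t)\le h\}$. For a suitable $C$ in the definition of $H$, every initial state satisfies $\E\tau\le H$.
\end{lem}

\begin{proof}
In the first two cases we make repeated attempts. If each attempt, given the past, has expected length at most $2L$ and succeeds with probability at least $p$, then the expected time to success is at most $2L/p$.

\emph{Case 1: condition \eqref{strong} holds.} As in \cite[Theorem 3.1]{SGCC17}, every seeker satisfies
\[
|y_j'|\le|z_j|+\delta\le(1-\alpha)(|y_j|+\epsilon)+\delta .
\]
Therefore, for $t\ge t_0=\lceil1/\delta\rceil$ and $j\in\mathcal S$,
\[
|z_j(t)|+\delta\le\frac{(1-\alpha)\epsilon+\delta}{\alpha}+2^{-t}\le(\epsilon-5b)+b .
\]
Suppose that $t\ge t_0$ and $U\le2b$. Use Lemma \ref{dom} with $u=\max\{U,b\}$ and $\ell=u+\delta-\epsilon\le3b-\epsilon$. Every seeker has $z_j-\delta\ge\ell$, so it lies in $B$, and
\[
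y_j'\le(1-\alpha)u+\xi_j\le u+\omega_j-\alpha b .
\]
Hence $U'\le u+\zeta-m\alpha b/K$. For $s=mb/\delta^2$ we have $s^2\delta^2/2\le sm\alpha b$, so \eqref{zeta} gives
\[
\E e^{sU'}\le e^{su}\le e^{sU}+e^{sb}.
\]

An attempt waits until $U\le0$, and then runs until $V\le0$ or $U>2b$. Each stage has expected length at most $L$ by Lemma \ref{oneside}. By optional stopping and \eqref{strong}, the attempt ends with $U>2b$ with probability at most
\[
(1+Le^{sb})e^{-2sb}\le(L+1)e^{-mb^2/\delta^2}\le1/2 .
\]
Otherwise it ends with $M\le2b\le h$. Thus $\E\tau\le t_0+4L\le60n/\delta^2$.

\emph{Case 2: $\delta\le\epsilon/6$, so that $h\ge2\delta$.} Put
\[
\kappa=\frac\pi{2h},\qquad\lambda=\kappa\sqrt{2n},\qquad\psi(x)=\cos(\kappa\min\{x^+,h\}),\qquad Z=\psi(U)e^{-\lambda V^+}.
\]
The function $\psi$ is nonnegative and nonincreasing, and $\psi(x)\ge\cos\kappa x$ for $x\le3h$. While $U<h$ and $V>h$, Lemma \ref{dom}(c) applies with $u=U^+$ and $v=V$, and $v+\zeta_2>0$. Given the two index sets, symmetry and \eqref{zeta} yield
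\[
\E\psi(u+\zeta_1)\ge\cos(\kappa u)\,\E\cos(\kappa\zeta_1)\ge\psi(U)\Big(1-\frac{\kappa^2\delta^2}6\Big),\qquad
\E e^{-\lambda\zeta_2}\ge1+\frac{\lambda^2\delta^2}{6n}=1+\frac{\kappa^2\delta^2}3 .
\]
Since $\kappa\delta\le\pi/4$, we have $(1-\kappa^2\delta^2/6)(1+\kappa^2\delta^2/3)\ge1$. By conditional independence, $\E Z'\ge Z$.

An attempt waits until $U\le0$, at which time $Z\ge e^{-\lambda}$, and then runs until $U\ge h$ or $V\le h$. Its expected length is at most $2L$. We have $0\le Z\le1$, and $Z=0$ when $U\ge h$. By optional stopping, the attempt ends with $U<h$ and $V\le h$ with probability at least $e^{-\lambda}$. Thus $\E\tau\le2Le^\lambda\le e^{C\sqrt n}/\delta^2$.

\emph{Case 3: $\delta>\epsilon/6$, so that $\delta>h/3$.} If $n\le(72/h)^2$, Lemma \ref{steer} with $\theta=h/6$ bounds $\E\tau$ in terms of $h$. For larger $n$ we show that, with an absolute constant $p>0$,
\begin{equation}\label{step}
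\PP\{M'\le M-\delta/(3\sqrt n)\}\ge p\qquad\text{whenever }M>h .
\end{equation}
This gives $\E\tau\le Np^{-N}$ with $N=\lceil9\sqrt n/h\rceil$, as required. If $M>\delta$, then \eqref{step} follows from \eqref{zeta} and Lemma \ref{dom}(c) with $u=v=M$.

Let $h<M\le\delta$. Use Lemma \ref{dom}(a) with $u=M$ and $\ell=M-\delta-h$. Since $\ell>-\delta$, we have $y_j'\le w_j$ on $B$. Put
\[
X_j=(w_j-M)I_{\{j\in B\}},\qquad s_j=M-z_j\in[0,2\delta],\qquad \chi=24/\sqrt n\le h/3,
\]
and note that $|X_j|\le2\delta$. Let $Q$ be the product law of the noise with density $\prod_j(1-\chi\,\mathrm{sgn}(z_j)\xi_j/\delta)$ relative to $\PP$.

If $s_j\le h$, then $z_j>0$ and $X_j=\xi_j-s_j$, so $\E_QX_j\le-\chi\delta/3$. If $s_j>h$, then
\[
\E X_j=\frac{(\delta-s_j)^2-(\delta+h)^2}{4\delta}\le-\frac h2,\qquad\text{so}\qquad
\E_QX_j\le-\frac h2+2\chi\delta\le-\frac{\chi\delta}3 .
\]
By Chebyshev's inequality, $\sum_jX_j\le-n\chi\delta/6$ with $Q$-probability at least $1-144/(n\chi^2)=3/4$. On this event $B\ne\emptyset$ and $U'\le M-\chi\delta/6$.

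The definition of $Q$ is invariant under reflection, so the same bound holds for $V'$ under the same $Q$. Hence $F=\{M'\le M-4\delta/\sqrt n\}$ has $Q(F)\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\PP(F)\ge\frac{Q(F)^2}{\E(dQ/d\PP)^2}\ge\frac1{4(1+\chi^2/3)^n}\ge\frac{e^{-192}}4 .
\]
This proves \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $r=\max\{h,\rho\}$. Then $g(r)\le\epsilon$, since $g(h)\le h+2\delta\le\epsilon$. At time $\tau+1$ we have $d\le h+\delta=\epsilon/2$ and $|\mu|\le(1-\beta)h+\delta\le r$. By Lemma \ref{inv}, the system is synchronized from then on, so $U=\mu=-V$.

Suppose that $\mu(\tau+1)\ge0$, the other case being symmetric. Then $\mu\ge-\rho$ at all later times. By Lemma \ref{oneside}, $\mu\le0$ occurs after at most $L$ further steps in expectation. From that time on $|\mu|\le\rho$, and from the next step on $d\le\bar\delta$. Thus $\E T\le H+L+2\le2H$.

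For the lower bound we use two separated clusters, as is done in unbounded space in \cite{SJYC25}. Let $A=a$. The interval $J=(\epsilon+2\bar\delta-\delta,\ D-\delta)$ has length $\Lambda$. Start the seekers at $y=0$ and the non-seekers at the midpoint of $J$. Let $\nu(t)$ be the mean of the non-seekers, and let $\sigma$ be its exit time from $J$.

By induction, the following hold for all $t\le\sigma$. The seekers satisfy $|y_i|\le\delta/\alpha\le\bar\delta$. The non-seekers lie in $(\epsilon+\bar\delta,D)$ and are within $2\delta$ of each other. So the two classes do not interact, and $\nu$ is a centered random walk with step variance $\delta^2/(3(n-m))$. Wald's identity gives
\[
\frac{\delta^2}{3(n-m)}\,\E\sigma=\E(\nu(\sigma)-\nu(0))^2\ge\frac{\Lambda^2}4 .
\]
Finally, $d(\sigma)>\bar\delta$, so $T>\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We may assume $m\alpha\eta^2\ge\delta^2$, since otherwise the right side of \eqref{tail} exceeds $1$.

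The function $z\mapsto\E\,\Pi(z+\xi_i)$ is $1$-Lipschitz, and it vanishes at $0$ because $\delta\le a$. Thus $|\E\mu'|\le(1-\beta)M$ in every state. The $y_i'$ are independent, and each ranges over an interval of length at most $2\delta$. Hoeffding's lemma gives
\begin{equation}\label{cosh}
\E\cosh(s\mu')\le\cosh(s(1-\beta)M)\,e^{s^2\delta^2/(2n)} .
\end{equation}

First suppose $M(0)\le h$. Let $\mathcal E_j$ be the event that the states at times $1,\dots,j$ are synchronized. The event $\mathcal E_1$ is certain, and $M(j)=|\mu(j)|$ on $\mathcal E_j$ for $j\ge1$. Iterating \eqref{cosh} and using $\sum_{i\ge0}(1-\beta)^{2i}\le1/\beta$, we get
\[
\E\big[\cosh(sM(j))I_{\mathcal E_j}\big]\le\cosh(s(1-\beta)^jh)\,e^{s^2\delta^2/(2m\alpha)} .
\]
For $r>0$, Markov's inequality with $s=m\alpha r/\delta^2$ yields
\begin{equation}\label{conc}
\PP\big(\mathcal E_j\cap\{M(j)>(1-\beta)^jh+r\}\big)\le2e^{-m\alpha r^2/(2\delta^2)} .
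\end{equation}
On $\mathcal E_j\setminus\mathcal E_{j+1}$, Lemma \ref{inv} forces $M(j)>2h/\alpha\ge h+h/\alpha$. Summing \eqref{conc} with $r=h/\alpha$ gives
\begin{equation}\label{desync}
\PP(\mathcal E_j^c)\le2j\,e^{-mh^2/(2\alpha\delta^2)} .
\end{equation}
Moreover, for $j\ge H\ge n/\delta^2$,
\begin{equation}\label{relax}
(1-\beta)^jh\le\frac h{\beta j}\le\frac{h\delta^2}{m\alpha}\le h\eta^2\le\frac\eta2 .
\end{equation}

Now take any initial state, and let $\tau_*$ be the first time at or after $t-1-3kH$ at which $M\le h$. By Lemma \ref{hit}, each block of $2H$ steps reaches $\{M\le h\}$ with conditional probability at least $1/2$. So $j=t-1-\tau_*$ lies in $[kH,3kH]$ except with probability $2^{-k}$. Restart the process at $\tau_*$, and apply \eqref{desync}, \eqref{relax}, and \eqref{conc} with $r=\eta/2$. This bounds $\PP\{M(t-1)>\eta\}$ by the right side of \eqref{tail}. Since $d(t)\le M(t-1)+\delta$, the theorem follows.
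\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Part (i) follows from \eqref{tail} with $k=m$, because $\log H=O(\sqrt n)=o(m)$.

For (ii), let $\gamma=(\delta-\epsilon/2)/2$, and take a small $\eta>0$ with $\delta+\eta<a$. The constants in $O(\eta)$ below depend only on $\delta$ and $\epsilon$. Call a state \emph{dispersed} if at least $\eta n$ agents have $|z_i|>2\eta$. Each such agent independently has $|y_i'|>\delta+\eta$ with probability at least $\eta/(2\delta)$. So from a dispersed state,
\[
\PP\{d'\le\delta+\eta\}\le(1-\eta/(2\delta))^{\eta n}=o(1).
\]

From any other state, all but $\eta n$ agents have $|y_i'-\xi_i|\le2\eta$. Consider the empirical distribution functions of the $y_i'$ over all agents and over the non-seekers, of whom there are at least $n/2$. By the Glivenko--Cantelli theorem for the $\xi_i$, both are uniformly within $O(\eta)$ of the uniform distribution function on $[-\delta,\delta]$, with probability $1-o(1)$ uniformly in the state.

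For $y\in[\delta-\gamma,\delta]$, the uniform law gives the window $[y-\epsilon,y+\epsilon]$ mass at least $\min\{\epsilon,\delta\}/(2\delta)$ and conditional mean at least $y-\epsilon/2\ge\gamma$. Hence at least $(\gamma/(2\delta)-O(\eta))n/2$ non-seekers have $z_i'\ge\gamma-O(\eta)$. For small $\eta$, the next state is therefore dispersed. In both cases,
\[
\PP\{d(t+1)>\delta+\eta\}+\PP\{d(t+2)>\delta+\eta\}\ge1-o(1)
\]
uniformly in $t$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For large $n$, \eqref{range} holds with $h\ge\epsilon/3$, and under the second hypothesis \eqref{strong} holds too. Under either hypothesis $\log H=o(\delta^{-2})$, so $He^{-h^2/(2\alpha\delta^2)}\to0$. Apply \eqref{tail} with $\eta=R\delta$, and let $k\to\infty$ sufficiently slowly.
\end{proof}

\section{Numerical Examples}\label{Secex}

The numbers below are evaluations of our formulas, not simulations. First take the setting of \cite{SY17}: $n=20$, $m=10$, $\alpha=0.5$, $\epsilon=0.2$ and $A=0.8$. The earlier theorem covers $\delta\le0.025$, whereas $\delta_c=0.05$. The upper limit of the error equals $5\delta$ up to $\delta_c$, and then jumps from $0.25$ to $0.8$. At $\delta=0.02$, Theorem \ref{thm2} gives an initial state whose expected settling time is at least $3000$ steps.

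Next take $n=10^6$, $m=10^3$, $\alpha=1$, $\epsilon=0.3$, $A=0.5$ and $\delta=0.05$. Here $\delta_c<3\cdot10^{-4}$, so some opinion is at $0$ or $1$ infinitely often. However, \eqref{strong} holds, and Theorem \ref{thm3} with $\eta=0.02$ and $k=30$ gives $\PP\{d(t)>0.07\}<10^{-8}$ for all large $t$.

\section{Conclusions}\label{Secconc}

Under uniform noise, two strengths govern truth seeking. Up to $\delta_c$ the group eventually stays within $\bar\delta$ of the truth, and above $\delta_c$ the worst error keeps recurring. For large groups with $\sqrt n\ll m\le n/2$ and a truth more than $\delta$ from the boundary, the typical error nevertheless remains $\delta+o(1)$ below the second threshold $\epsilon/2$, and this fails above it. We have not determined how the settling time depends on $n$ outside condition \eqref{strong}. A bound polynomial in $n$ in Lemma \ref{hit} would weaken the assumption of Corollary \ref{cor1}(i) to $m/\log n\to\infty$.

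\begin{thebibliography}{99}

\bibitem{HK02} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artificial Societies and Social Simulation}, 5(3), 2002.

\bibitem{HK06} R. Hegselmann and U. Krause, Truth and cognitive division of labour: first steps towards a computer aided social epistemology, \emph{J. Artificial Societies and Social Simulation}, 9(3), 2006.

\bibitem{KR11} S. Kurz and J. Rambau, On the Hegselmann--Krause conjecture in opinion dynamics, arXiv:1401.4383.

\bibitem{Ch11} B. Chazelle, The total $s$-energy of a multiagent system, \emph{SIAM J. Control Optim.}, 49(4): 1680--1706, 2011.

\bibitem{SCH17} W. Su, G. Chen and Y. Hong, Noise leads to quasi-consensus of Hegselmann--Krause opinion dynamics, \emph{Automatica}, 85: 448--454, 2017.

\bibitem{SY17} W. Su and Y. Yu, Free information flow benefits truth seeking, arXiv:1702.07637, 2017.

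\bibitem{SGCC17} W. Su, J. Guo, X. Chen and G. Chen, Robust fragmentation modeling of Hegselmann--Krause-type dynamics, arXiv:1712.04277, 2017.

\bibitem{CSDH19} G. Chen, W. Su, S. Ding and Y. Hong, Heterogeneous Hegselmann--Krause dynamics with environment and communication noise, arXiv:1912.10753, 2019.

\bibitem{SJYC25} W. Su, M. Jiang, Y. Yu and G. Chen, Properties of quasi-synchronization time of high-dimensional Hegselmann--Krause dynamics, arXiv:2507.08900, 2025.

\bibitem{BBCN13} A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, On the convergence of the Hegselmann--Krause system, \emph{Proc. 4th ITCS}, 61--66, 2013.

\bibitem{BHT09} V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis, On Krause's multi-agent consensus model with state-dependent connectivity, \emph{IEEE Trans. Automatic Control}, 54(11): 2586--2597, 2009.

\end{thebibliography}

\end{document}
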